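# Square-Root Labeling: Exact Algorithms for Robust Vehicle Routing with Time Windows under Low-Dimensional Submodular Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** Checking that a route meets its time windows for all travel times in a convex uncertainty set takes polynomially many linear optimizations. Finding a cheapest such route is much harder. Unless the uncertainty budget is small, known worst-case bounds are of the order of enumeration, $n^{O(m)}$ for $n$ customers and routes of $m$ arcs. We consider sets whose worst-case delay on a path is a function, with diminishing returns, of $\kappa$ additive weights. Here $\kappa$ is one for axis-parallel ellipsoids, the number of knapsacks for knapsack sets, and the number of distinct deviations for cardinality-constrained sets. For integer data bounded by $W$ and any budget, we solve the pricing problem over walks exactly in time $(nW)^{O(\sqrt{\kappa m})}$. Elementary routes cost a further factor $2^{O(m)}$. The whole robust routing problem is solved in time $2^{n+o(n)}$ when $W$ is polynomial in $n$ and $\kappa\le n^{1-\varepsilon}$. The algorithm extends a route at many places at once. We also prove lower bounds for dynamic programs that only add costs and take minima. For these programs, the exponent $\sqrt m$ is optimal when $\kappa=1$, joining subpaths requires exponent $\Omega(m)$, and cardinality-constrained sets with $n^{1+\varepsilon}$ distinct deviations admit no single-exponential algorithm.

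**Keywords:** vehicle routing, time windows, robust optimization, column generation, exact algorithms, dynamic programming.

## 1 Introduction

Exact methods for the vehicle routing problem with time windows (VRPTW) rest on dynamic programming. The schedule of a partial route is summarized by one number, its earliest service time. This gives both the labeling algorithms used for pricing and the recursion over $2^n$ customer sets of Bellman [1] and Held and Karp [2]. In the robust VRPTW (RVRPTW), travel times range over an uncertainty set and one number no longer suffices. Waiting absorbs some delays and not others, so the worst realization for a partial route depends on how the route continues.

Most work concerns the cardinality-constrained set with budget $\Gamma$. Lee et al. [3] applied column generation to the case of deadlines, and Agra et al. [4] treated general time windows. Pessoa et al. [5] proved that the robust shortest path problem with time windows is strongly NP-hard when $\Gamma$ is part of the input. Their labels carry $\Gamma+1$ time values, which gives a pseudo-polynomial algorithm for fixed $\Gamma$ and an exponential one otherwise. Munari et al. [6] used labels of this kind in a branch-price-and-cut method. Bartolini et al. [7] developed an exact method for one vehicle and a single knapsack set.

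Recently, Campos, Coelho and Munari [8] showed that checking a given route reduces, for every compact convex set, to one linear optimization per subpath. They derived closed forms for five sets. Following Wang et al. [9], their method lets the pricing step generate routes that are not robust feasible and removes them with cuts. They point out that generating only robust feasible columns would require substantial changes.

This leaves open how efficiently one can optimize over the routes that pass their test. For ellipsoids, and for knapsack or cardinality-constrained sets with unrestricted budgets, we know of no published bound better than $n^{O(m)}$ for pricing or $n^{O(n)}$ for the RVRPTW, even with polynomially bounded data. Deterministic routing is much better understood; see Mai [10] for the capacitated problem. A recent preprint even announces a subexponential algorithm for the traveling salesman problem [11], and we make no claim that the base 2 below is optimal.

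Our main observation is that a route should not be built in the order in which it is driven. Suppose that the deadline of each stop is threatened only by the opening time of the stop $k$ places earlier, and write the route in rows of length $k$. A labeling algorithm proceeds row by row and must remember $k$ stops. Proceeding column by column requires only about $m/k$. One of these numbers is at most $\sqrt m$. We show that a structure of this kind is always present for the sets considered, although the rows are irregular and depend on the route being sought.

The contributions are the following. The algorithmic results assume integer data bounded by $W$ and a submodular uncertainty set of dimension $\kappa$, as defined in Section 2.2.

- A characterization of robust feasibility that can be verified by two pointers moving forward along the route (Theorem 3.1).
- An acyclic network of size $(nW)^{O(\sqrt{\kappa m})}$ whose paths represent exactly the feasible walks with at most $m$ arcs (Theorem 3.2). This gives exact pricing for any budget (Theorem 4.1).
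- An exact algorithm for the RVRPTW with running time $2^n(nW)^{O(\sqrt{\kappa n})}$ (Theorem 4.2).
- Unconditional lower bounds for $(\min,+)$ dynamic programs. In this model the square root is optimal for $\kappa=1$, it cannot be reached by joining subpaths, and neither diminishing returns nor small dimension can be dropped (Theorems 5.1 and 5.2).

Several ingredients come from elsewhere. The subpath formula is from [7, 8]. Monotonicity of row maxima is a standard property of Monge matrices [12]. Our ordering argument combines the level structure of one-queue graphs, due to Heath and Rosenberg [13], with the idea of cutting at thin levels, due to Lipton and Tarjan [14]. The lower bounds use the method of Jerrum and Snir [15], and Proposition 1 follows the grid reductions of Marx [16].

Section 2 defines the problems and the uncertainty sets. Section 3 presents the characterization and the labeling algorithm, and Section 4 derives the exact methods. Section 5 gives the lower bounds and Section 6 concludes. The longer proofs are in the appendices.

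## 2 Problem definition and uncertainty sets

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed graph with customers $1,\dots,n$ and depots $0$ and $n+1$. No arc enters $0$, leaves $n+1$, or joins the two depots. There are $V\le n$ vehicles of capacity $Q$. Node $i$ has demand $d_i$ and time window $[w_i^a,w_i^b]$, with $d_0=d_{n+1}=w_0^a=0$. A vehicle that arrives early waits.

Arc $e$ has a nominal time $\bar t_e$, which includes service at its origin, and a cost $c_e$ of arbitrary sign. Demands, capacity, windows and nominal times are integers in $[0,W]$, and $n,W\ge2$. Running times count operations on costs as single steps and omit factors polynomial in the input size.

### 2.1 Routing and pricing problems

A *walk* is a sequence $R=(r_0,\dots,r_m)$ from $r_0=0$ to $r_m=n+1$. Its arc at *position* $p$ is $e_p=(r_{p-1},r_p)$. We only consider $m\le n+1$. A *route* is a walk with no repeated customer. It is *robust feasible* for a compact set $U$ if it respects the capacity and meets every time window for every travel-time vector $t\in U$.

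The RVRPTW asks for at most $V$ robust feasible routes of minimum total cost that visit each customer exactly once. The *pricing problem* asks for one cheapest robust feasible route with at most $m$ arcs.

Under realization $t$, service at $r_p$ starts at $\max_{s\le p}\{w^a_{r_s}+\sum_{s<j\le p}t_{e_j}\}$. Exchanging the maxima over $s$ and $t$, as in [8], shows that a route meets its windows robustly if and only if

$$
w^a_{r_s}+\max_{t\in U}\sum_{s<j\le p}t_{e_j}\le w^b_{r_p},\qquad 0\le s\le p\le m. \tag{1}
$$

### 2.2 Uncertainty sets

**Definition.** The set $U$ is *submodular of dimension $\kappa$* if we are given weights $v_e\in\{0,\dots,W\}^\kappa$ and a function $\varphi:\mathbb Z_+^\kappa\to\mathbb R$, with $\varphi(0)=0$, such that

$$
\max_{t\in U}\sum_{e\in P}(t_e-\bar t_e)=\varphi\Big(\sum_{e\in P}v_e\Big)\quad\text{for every elementary path }P, \tag{2}
$$

$$
\varphi(x+y+z)-\varphi(y+z)\le\varphi(x+y)-\varphi(y)\quad\text{for all }x,y,z\in\mathbb Z_+^\kappa. \tag{3}
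$$

We assume that numbers of the form $T+\varphi(z)$, with $T$ an integer, can be compared in polynomial time.

The three separable sets of [8] satisfy this definition. In each of them $t_e=\bar t_e+\hat t_e\xi_e$, with nonnegative integer deviations $\hat t_e$ and rational budgets.

#### 2.2.1 Cardinality-constrained uncertainty set

Here $\xi\in[0,1]^{\mathcal A}$ and $\sum_e\xi_e\le\Gamma$. Let $\delta_1,\dots,\delta_\kappa$ be the distinct deviations, and let $v_e$ be the $i$th unit vector when $\hat t_e=\delta_i$. Linear programming duality, as in [17], gives (2) with

$$
\varphi(z)=\min_{\theta\ge0}\Big\{\Gamma\theta+\sum_{i=1}^\kappa z_i\max\{\delta_i-\theta,0\}\Big\}.
$$

To verify (3), take minimizers for $x+y$ and for $y+z$. Use the larger one for $x+y+z$ and the smaller one for $y$. The terms involving $\Gamma$ and $y$ keep the same total, and those involving $x$ and $z$ do not increase.

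#### 2.2.2 Knapsack uncertainty set

The arcs are partitioned into $S_1,\dots,S_L$. We require $\xi\in[0,1]^{\mathcal A}$ and $\sum_{e\in S_l}\hat t_e\xi_e\le\Delta_l$ for each $l$. For $e\in S_l$, let $v_e$ be $\hat t_e$ times the $l$th unit vector. Then $\kappa=L$ and $\varphi(z)=\sum_l\min\{\Delta_l,z_l\}$. Each term is a concave function of one coordinate, so (3) holds.

#### 2.2.3 Ellipsoidal uncertainty set

Here $\sum_e\xi_e^2\le\Omega^2$ with $0\le\Omega\le1$. We take $\kappa=1$, $v_e=\hat t_e^{\,2}$ and the concave function $\varphi(z)=\Omega\sqrt z$. Comparisons are performed exactly by squaring twice.

#### 2.2.4 Factor model and discrete uncertainty sets

These coupled sets need not satisfy (3). When they have few extreme points, ordinary labeling with one time value per extreme point applies. Section 5 uses the factor model $t_e=\bar t_e+\sum_{f=1}^F\Psi_{ef}\xi_f$ with $\xi\in[-1,1]^F$, which is the case $\beta=1$ in [8]. With integer loadings it satisfies (2) for $\kappa=F+1$: shift the loadings to make them nonnegative, and count the arcs in an extra coordinate.

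## 3 Characterization of robust feasibility and labeling algorithm

In Sections 3 and 4, $U$ is submodular of dimension $\kappa$. For a walk $R$ and $0\le s\le p\le m$, define

$$
\tau(s,p)=w^a_{r_s}+\sum_{s<j\le p}\bar t_{e_j}+\varphi\Big(\sum_{s<j\le p}v_{e_j}\Big).
$$

The walk is *feasible* if its load is at most $Q$ and $\tau(s,p)\le w^b_{r_p}$ for all $s\le p$. By (1) and (2), a route is feasible in this sense exactly when it is robust feasible. On other walks, each visit and each traversal of an arc is counted separately.

### 3.1 A two-pointer characterization

Feasibility involves quadratically many subpaths. The next theorem replaces them with conditions along a single monotone sequence of pairs $(s,p)$.

**Theorem 3.1.** *A walk with $m$ arcs and load at most $Q$ is feasible if and only if there are numbers $y_0,\dots,y_m$ and indices $0=\sigma_0\le\dots\le\sigma_m=m$, with $\sigma_p\le p$, such that:*

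*(a) $y_p\le w^b_{r_p}$ for all $p$, and $y_p=\tau(\sigma_p,p)$ for $p<m$;*

*(b) for $1\le p\le m$ and $\sigma_{p-1}\le s\le\sigma_p$, we have $\tau(s,p)\le y_p$ and, if $s<p$, also $\tau(s,p-1)\le y_{p-1}$.*

*For a feasible walk one can take $y_p=\max_{s\le p}\tau(s,p)$.*

*Proof.* See Appendix A. □

These conditions can be checked by a *head* at $p$ and a *tail* at $s$, without storing the arcs between them. Let

$$
\mathcal Y=\big\{T+\varphi(z):\ T\in\{0,\dots,(m+1)W\},\ z\in\{0,\dots,mW\}^\kappa\big\}.
$$

A *state* consists of:

- indices $0\le s\le p\le m$, the node $i$ at the tail and the node $j$ at the head;
- the last arc $e$ read by the head, if $p>0$, and a load $u\in\{0,\dots,Q\}$;
- totals $T\in\{0,\dots,mW\}$ and $z\in\{0,\dots,mW\}^\kappa$ for the nominal times and weights between the pointers;
- two numbers $y,y'\in\mathcal Y$, which stand for $y_p$ and $y_{p-1}$.

Every state must satisfy

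$$
w_i^a+T+\varphi(z)\le y\le w_j^b, \tag{4}
$$

and, if $s<p$,

$$
z\ge v_e,\qquad w_i^a+T-\bar t_e+\varphi(z-v_e)\le y'. \tag{5}
$$

There are $(nW)^{O(\kappa)}$ states. A *move* leads from one state to another and is of one of two kinds.

- A **head move** reads an arc $e'=(j,j')$ at position $p+1$. It requires equality in the first inequality of (4). It increases $p$ by one, replaces $(j,e)$ with $(j',e')$, and adds $(\bar t_{e'},v_{e'},d_{j'})$ to $(T,z,u)$. It then sets $y'\leftarrow y$ and chooses any new $y\in\mathcal Y$.
- A **tail move** reads an arc $e'=(i,i')$ at position $s+1$, and requires $s<p$. It increases $s$ by one, replaces $i$ with $i'$, and subtracts $(\bar t_{e'},v_{e'})$ from $(T,z)$.

In the *initial* state all components are zero. A state is *final* if $s=p=m$ and $j=n+1$. The *time* of a state is $s+p$, and a move from time $k-1$ to time $k$ has *number* $k$.

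A *scan* is a sequence of $2m$ moves from the initial state to a final state. It reads each position twice, first with the head and later with the tail. It is *consistent* if the two readings of every position give the same arc. Theorem 3.1 implies that consistent scans read exactly the feasible walks (Lemma B.1).

### 3.2 Labeling algorithm

Enforcing consistency in chronological order would require storing all arcs between the pointers. We instead assemble the moves of a scan in an arbitrary order.

For $J\subseteq\{1,\dots,2m\}$, a time $k\in\{1,\dots,2m-1\}$ is a *boundary* if exactly one of $k$ and $k+1$ belongs to $J$. A *label* records:

- the set $J$ of move numbers already chosen;
- one state of time $k$ for each boundary $k$;
- the *pending* positions, which have been read once, together with their arcs.

A label is *extended* by a move with number $k\notin J$ under three rules.

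1. The move starts in the initial state if $k=1$, and in the stored state of time $k-1$ if $k-1\in J$.
2. The move ends in a final state if $k=2m$, and in the stored state of time $k$ if $k+1\in J$.
3. If the position read is pending, the move must read the stored arc, and the position ceases to be pending. Otherwise the position becomes pending, with the arc just read.

The new label has the set $J\cup\{k\}$. It stores the states of the move at new boundaries and forgets states whose times are no longer boundaries. An extension by a head move is *marked* with the arc that it reads.

Let $\Lambda=\lceil\sqrt{\kappa m}\rceil$. A label is *small* if it has at most $2m/\Lambda+2$ boundaries and at most $2\Lambda+1$ pending positions. Algorithm 1 keeps only small labels.

> **Algorithm 1: Square-root labeling**
>
> **Input:** An instance and a number of arcs $m$.
> **Output:** The minimum cost of a feasible walk with $m$ arcs.
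>
> 1. Give value $0$ to the empty label and $+\infty$ to all other small labels.
> 2. For each small label $\mathcal L$, in increasing order of $|J|$, and each extension of $\mathcal L$ to a small label $\mathcal L'$:
>    - let $c=c_e$ if the extension is marked with $e$, and $c=0$ if it is unmarked;
>    - set $\operatorname{value}(\mathcal L')\leftarrow\min\{\operatorname{value}(\mathcal L'),\ \operatorname{value}(\mathcal L)+c\}$.
> 3. Return the value of the label with $J=\{1,\dots,2m\}$ and no pending position.

The central fact is that every consistent scan can be assembled from small labels. Viewing labels as nodes and extensions as arcs gives the following theorem.

**Theorem 3.2.** *Let $U$ be submodular of dimension $\kappa$, with integer data bounded by $W$. In time $(nW)^{O(\sqrt{\kappa m})}$ one can construct an acyclic network, independent of the costs, in which some arcs are marked with arcs of $\mathcal G$ and the following holds. The multisets of marks on its source–sink paths are exactly the arc multisets of the feasible walks with at most $m$ arcs. The walk can be recovered from the path.*

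*Proof.* See Appendix B. □

**Remark.** The marks generally do not appear in driving order. This is irrelevant for computing the cost of a walk and for checking that its customers are distinct. Unit flows in the network also give an extended formulation, of the same size, for the convex hull of the arc-count vectors of these walks.

## 4 Exact methods

### 4.1 Pricing

**Theorem 4.1.** *Under the assumptions of Theorem 3.2, a cheapest feasible walk with at most $m$ arcs can be found in time $(nW)^{O(\sqrt{\kappa m})}$. A cheapest robust feasible route with at most $m$ arcs can be found within the same bound if $\mathcal G$ is acyclic, and in time $2^{O(m)}(nW)^{O(\sqrt{\kappa m})}$ in general.*

*Proof.* The first claim is a shortest path computation in the network. If $\mathcal G$ is acyclic, every walk is a route.

In general we use color coding [18]. In time $2^{O(m)}n^{O(1)}$ one can construct a family of colorings of the customers with $m-1$ colors such that each set of at most $m-1$ customers receives distinct colors under some coloring [18, 19]. For each coloring, attach to the network nodes the set of colors used so far. A mark entering a customer is allowed only if that customer's color is unused. Every surviving path represents a robust feasible route, and every such route with at most $m$ arcs survives under some coloring. □

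### 4.2 The complete routing problem

**Theorem 4.2.** *Under the same assumptions, the RVRPTW can be solved exactly in time $2^n(nW)^{O(\sqrt{\kappa n})}$. This is $2^{n+o(n)}$ if $W\le n^{O(1)}$ and $\kappa=o(n/\log^2n)$.*

*Proof.* Take the network for $m=n+1$. Attach to each node the set $S$ of customers served and the number $k\le V$ of completed routes. A mark entering customer $j$ is allowed only if $j\notin S$, and it adds $j$ to $S$. From the sink one returns to the source with $k$ increased by one.

The resulting network is acyclic. Consider its paths from the source with $(S,k)=(\emptyset,0)$ to a copy of the source with $S=\{1,\dots,n\}$. They represent exactly the collections of at most $V$ feasible walks that together enter each customer once. These are the solutions of the RVRPTW, so a shortest such path is optimal. □

Table 1 specializes the results. None of the bounds depends on the budget.

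**Table 1:** Running times for integer data bounded by a polynomial in $n$.

| Uncertainty set | Pricing over walks | RVRPTW in time $2^{n+o(n)}$ |
|---|---|---|
| Axis-parallel ellipsoidal | $n^{O(\sqrt m)}$ | always |
| Knapsack, with $L$ knapsacks | $n^{O(\sqrt{Lm})}$ | if $L=o(n/\log^2n)$ |
| Cardinality-constrained, with $\kappa$ distinct deviations | $n^{O(\sqrt{\kappa m})}$ | if $\kappa=o(n/\log^2n)$ |

## 5 Lower bounds

We use the standard model of *pure dynamic programs* [15, 20]. Such a program is a circuit whose inputs are arc costs and constants, and whose other gates take the minimum or the sum of two earlier gates. The circuit may depend arbitrarily on all data except the costs. It must return the optimal value for every real cost vector. All the algorithms of Section 4 are of this kind.

Each gate represents a set of partial solutions, namely the arc multisets whose costs it compares. In a *subpath program*, every partial solution is a path. The recursions behind forward, backward and bidirectional labeling are subpath programs. Pruning that depends on the costs is outside the model.

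**Theorem 5.1.** *Each statement below holds for infinitely many $m$ and, for each such $m$, infinitely many $n$. The instances are acyclic, all their routes have $m$ arcs, and $W\le n^{O(1)}$.*

*(a) For each of the three sets of Table 1, with $\kappa=1$, there are instances on which every pure dynamic program for pricing has at least $n^{\sqrt{m-1}/12}$ gates.*

*(b) For the same sets, there are instances on which every subpath program for pricing has at least $n^{(m-1)/12}$ gates.*

*(c) For the factor model with $\lceil\log_2m\rceil$ factors, there are instances on which every pure dynamic program for pricing has $n^{\Omega(m)}$ gates.*

*Proof.* See Appendix C. □

Part (a) matches Theorem 4.1 up to the constant in the exponent. Part (b) shows that disconnected partial solutions are necessary in this model. Part (c) shows that condition (3) cannot be removed from Theorem 3.2.

The exponent $\sqrt m$ is also an obstacle for algorithms of any other kind.

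**Proposition 1.** *Suppose that, for one of the three sets of Table 1 with $\kappa=1$, pricing on acyclic graphs can be solved in time $f(m)(nW)^{o(\sqrt m)}$ for some function $f$. Then one can decide whether a graph on $q$ vertices has a clique of size $k$ in time $f'(k)\,q^{o(k)}$ for some function $f'$.*

*Proof.* See Appendix C. □

Finally, the restriction on the number of distinct deviations is close to sharp for pure dynamic programs.

**Theorem 5.2.** *Fix $0<\varepsilon\le1/2$. For infinitely many $n$ there is a cardinality-constrained instance with at most $n^{1+\varepsilon}$ distinct deviations on which every pure dynamic program for the RVRPTW has $n^{\Omega(\varepsilon n)}$ gates. The instance has one vehicle, zero opening times and $W\le n^{O(1)}$.*

*Proof.* See Appendix D. □

## 6 Conclusion

For low-dimensional submodular uncertainty sets, the subpath conditions of [8] can be verified in first-in, first-out order. This allows a route to be assembled in a different order with far less memory. With polynomially bounded data and fixed dimension, the exponent of exact pricing over walks falls from $O(m)$ to $O(\sqrt m)$, and the RVRPTW is solved in time $2^{n+o(n)}$.

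The results also reverse the usual ranking of uncertainty sets. With polynomially bounded data, the axis-parallel ellipsoid always admits a single-exponential pure dynamic program, while the cardinality-constrained set does not.

These are worst-case results. The constants in the exponents are large, and we report no computational experiments. It remains to be seen whether labels with a few boundaries are useful within branch-price-and-cut, and whether Theorem 4.2 can be freed from its dependence on $W$.

## Appendix A Proof of Theorem 3.1

Let $s<s'\le p<p'$. Apply (3) with $x$, $y$ and $z$ equal to the total weights at the positions in $(s,s']$, $(s',p]$ and $(p,p']$. The opening times and nominal times cancel, and we obtain

$$
\tau(s,p')-\tau(s',p')\le\tau(s,p)-\tau(s',p). \tag{6}
$$

*Necessity.* Let the walk be feasible and put $y_p=\max_{s\le p}\tau(s,p)$. For $p<m$, let $\sigma_p$ be the largest maximizer, and put $\sigma_m=m$. If $p<m$ and $s<\sigma_p$, then (6) gives $\tau(s,p+1)\le\tau(\sigma_p,p+1)$. Hence $\sigma_{p+1}\ge\sigma_p$. Conditions (a) and (b) are immediate.

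*Sufficiency.* By (a), it is enough to show that $\tau(s,p)\le y_p$ for all $s\le p$.

For $s\le\sigma_p$ we use induction on $p$. The case $p=0$ follows from (a), and the case $s\ge\sigma_{p-1}$ follows from (b). If $s<\sigma_{p-1}$, the induction hypothesis gives $\tau(s,p-1)\le y_{p-1}=\tau(\sigma_{p-1},p-1)$. Then (6) and (b) yield

$$
\tau(s,p)\le\tau(\sigma_{p-1},p)\le y_p.
$$

For $\sigma_p<s\le p$ we use downward induction on $p$. There is no such $s$ when $p=m$. If $s\le\sigma_{p+1}$, the claim is the second inequality of (b) at $p+1$. Otherwise $\sigma_{p+1}<s\le p$, which forces $p+1<m$. The induction hypothesis gives $\tau(s,p+1)\le y_{p+1}=\tau(\sigma_{p+1},p+1)$. Then (6), applied to $\sigma_{p+1}<s$, and the second inequality of (b) at $p+1$ yield

$$
\tau(s,p)\le\tau(\sigma_{p+1},p)\le y_p.\qquad\square
$$

## Appendix B Proof of Theorem 3.2

**Lemma B.1.** *The arc sequences read by consistent scans are exactly the feasible walks with $m$ arcs.*

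*Proof.* The head moves of a scan read a walk from $0$ to $n+1$ with load at most $Q$. If the scan is consistent, then in each state $i=r_s$, $j=r_p$, and $T$ and $z$ are the true totals over positions $s+1,\dots,p$.

Let $y_p$ be the value of $y$ while the head is at $p$, and let $\sigma_p$ be the last value of $s$ during that period. For $p\ge1$, the tail index then takes all values from $\sigma_{p-1}$ to $\sigma_p$, and $y'=y_{p-1}$. Conditions (4) and (5), with the equality required for head moves, are therefore conditions (a) and (b) of Theorem 3.1. So the walk is feasible.

Conversely, take a feasible walk with the indices $\sigma_p$ and the values $y_p=\max_s\tau(s,p)\in\mathcal Y$ given by that theorem. For $p=1,\dots,m$, move the head to $p$, choosing $y=y_p$, and then move the tail to $\sigma_p$. This is a consistent scan. □

**Lemma B.2.** *The moves of every consistent scan can be added one at a time, starting from the empty label, so that all the labels obtained are small.*

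*Proof.* Any order of the moves obeys the three extension rules, because the moves belong to one consistent scan. We construct an order that keeps the labels small.

*Step 1: rounds.* The *buffer* at a given time is the set of positions $\{s+1,\dots,p\}$. Put $k_0=0$, and let $B_i$ be the buffer at time $k_i$. While $k_i<2m$, define $k_{i+1}$ as follows. If $B_i\ne\emptyset$, it is the number of the tail move that reads the last position of $B_i$. If $B_i=\emptyset$, it is $k_i+1$, and this move is a head move.

*Round $i$* consists of moves $k_i+1,\dots,k_{i+1}$. In this round the tail reads exactly $B_i$ and the head reads exactly $B_{i+1}$. In particular, the sets $B_i$ are pairwise disjoint and cover all positions.

*Step 2: an order on positions.* We claim that there is a linear order $\prec$ on the positions such that every round reads its positions in increasing $\prec$-order.

Suppose $\prec$ is defined on $B_0\cup\dots\cup B_i$ and has this property for all rounds before round $i$. The head read $B_i$ in increasing numerical order, so $\prec$ agrees with that order on $B_i$. In round $i$ the tail reads $B_i$ in the same order. We can therefore insert the elements of $B_{i+1}$ into $\prec$ so that they interleave with $B_i$ as they do in round $i$. This changes no earlier comparison, and the claim follows by induction.

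*Step 3: phases.* Call time $k_i$ *narrow* if $|B_i|\le\Lambda$. Times $0$ and $2m$ are narrow. A *phase* consists of the rounds between two consecutive narrow times. The buffers between the rounds of one phase are disjoint, and each has more than $\Lambda$ elements. Hence a phase has at most $m/\Lambda+1$ rounds.

Add the phases chronologically. Within a phase, add the moves in the $\prec$-order of the positions that they read. If both moves of a position lie in the phase, they are added consecutively.

*Step 4: boundaries.* By Step 2, the set $J$ always consists of all earlier phases and an initial part of each round of the current phase. The earlier phases and the initial part of the first round together form one interval. So $J$ is a union of at most $m/\Lambda+1$ intervals, and it has at most $2m/\Lambda+2$ boundaries.

*Step 5: pending positions.* A position in $B_i$ is read in rounds $i-1$ and $i$. If $k_i$ is narrow, the position can be pending only when $k_i$ is the start or the end of the current phase. This accounts for at most $2\Lambda$ positions. If $k_i$ is not narrow, the two moves are added consecutively, so at most one such position is pending at any moment. The total is at most $2\Lambda+1$. □

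*Proof of Theorem 3.2.* It suffices to treat walks with exactly $m$ arcs, and then to place the networks for all lengths in parallel. If $\kappa>m$, enumerate the at most $n^m\le n^{\sqrt{\kappa m}}$ walks and create one path for each feasible walk. So assume that $\kappa\le m$.

The nodes are the small labels and the arcs are the extensions. The source is the empty label. The sink has $J=\{1,\dots,2m\}$ and no pending position. Every extension increases $|J|$, so the network is acyclic.

A source–sink path chooses one move of each number. When the second of moves $k$ and $k+1$ is added, rule 1 or rule 2 checks that they share their state at time $k$. These rules also check the initial and final states. The moves therefore form a scan. This scan reads each position exactly twice, and rule 3 compares the two readings, so it is consistent. By Lemma B.1, the marks are the arcs of a feasible walk, and the head moves give their positions. Conversely, Lemmas B.1 and B.2 provide a path for every feasible walk.

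It remains to count. Let $S=(nW)^{O(\kappa)}$ be the number of states. Each state determines its time, and $J$ is determined by its boundaries and by whether $1\in J$. The number of small labels is thus at most

$$
2\,(S+1)^{2m/\Lambda+2}\,(m|\mathcal A|+1)^{2\Lambda+1}
=(nW)^{O(\kappa m/\Lambda+\kappa+\Lambda)}
=(nW)^{O(\sqrt{\kappa m})}.
$$

Each label has at most $S^2|\mathcal A|$ extensions, and each can be tested in polynomial time. □

## Appendix C Proofs of Theorem 5.1 and Proposition 1

### C.1 Two counting lemmas

Identify arc sets with their incidence vectors, and let $\mathcal F$ be the family of feasible solutions. Let $E_1,\dots,E_M$, with $M\ge3$, be disjoint arc sets such that every member of $\mathcal F$ has exactly one arc in each. We call them *layers*. A set $I\subseteq\{1,\dots,M\}$ is *balanced* if $M/3\le|I|\le2M/3$. Write $R_I$ for the arcs of $R$ in the layers indexed by $I$.

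Suppose that a solution $R^x\in\mathcal F$ is assigned to each word $x$ of some fixed length over $\{0,\dots,q-1\}$. A linear function $\ell$ of the arcs is *tight* if it is supported on the layers, is at most zero on $\mathcal F$, and vanishes on every $R^x$. The set $I$ *reveals* a coordinate if any two words $x,x'$ with $\ell(R^x_I)=\ell(R^{x'}_I)$ for all tight $\ell$ agree in that coordinate.

**Lemma C.1.** *If every balanced set reveals at least $r$ coordinates, then every pure dynamic program for $\mathcal F$ has at least $q^r$ gates. If $\mathcal F$ consists of routes and $E_p$ contains their $p$th arcs, then for subpath programs it is enough that every balanced interval reveals $r$ coordinates.*

*Proof.* Associate a set $P_g$ of nonnegative integer vectors with each gate $g$. A cost input gives a unit vector and a constant gives the zero vector. A minimum gives the union of the two sets, and a sum gives their Minkowski sum.

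Replace $c$ with $\lambda c$, divide the output by $\lambda$, and let $\lambda\to\infty$. The constants disappear, so the output set and $\mathcal F$ have the same minimum for every $c$. They therefore have the same convex hull. The members of $\mathcal F$ are $0$–$1$ vectors, so they are vertices of this hull and its only integer points. Hence the output set equals $\mathcal F$.

For a word $x$, trace $R^x$ backward from the output. At a minimum, pass to an input whose set contains the current vector. At a sum, split the vector between the two inputs and follow a part with the most layer arcs. Stop at the first vector $X$ with at most $2M/3$ layer arcs. It has more than $M/3$. If $g$ is the gate reached and $Y=R^x-X$, then $P_g+Y\subseteq\mathcal F$.

Suppose another word $x'$ stops at $g$, with $R^{x'}=X'+Y'$. Both $X'+Y$ and $X+Y'$ belong to $\mathcal F$. Thus $X$ and $X'$ meet the same balanced set $I$ of layers. For tight $\ell$ we have $\ell(X'+Y)\le0=\ell(X+Y)$, and by symmetry $\ell(X)=\ell(X')$. This says that $\ell(R^x_I)=\ell(R^{x'}_I)$.

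All words that stop at $g$ consequently agree in at least $r$ fixed coordinates. They form at most a $q^{-r}$ fraction of all words, so there are at least $q^r$ gates. In a subpath program $X$ is a path, so $I$ is an interval. □

We use the following result [21]. There is a constant $0<\eta\le1$ such that, for every large even $N$, some $3$-regular graph $H_N$ on $N$ vertices has at least $\eta|S|$ edges leaving each vertex set $S$ with $|S|\le N/2$.

Suppose the layers are divided equally among the vertices of $H_N$. Given $I$, call a vertex *full*, *empty* or *split* according as $I$ contains all, none or only some of its layers.

**Lemma C.2.** *If $I$ is balanced, then at least $\eta N/24$ vertices are split, or at least $\eta N/8$ edges join a full vertex to an empty one.*

*Proof.* Suppose fewer than $\eta N/24$ vertices are split. Then the full vertices and the empty vertices each number at least $N/3-N/24\ge N/4$. At least $\eta N/4$ edges leave the smaller of these two classes, and fewer than $\eta N/8$ of them end at split vertices. □

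### C.2 Comparison instances

The customers are the triples $(p,x,y)$ with $1\le p\le M$ and $x,y\in\{0,\dots,q-1\}$, so $n=Mq^2$. All demands are zero. We call $p$ the *stage* of the customer, and place the depots in stages $0$ and $M+1$. All arcs from one stage to the next are present. A route has $m=M+1$ arcs and chooses a pair $(x_p,y_p)$ in each stage. Layer $E_p$ consists of the arcs entering stage $p$. The final depot has a polynomially bounded deadline that is never binding.

Let $\Pi$ be a set of pairs $(s,p)$ with $1\le s<p\le M$, in which each $p$ occurs at most once as a second element. Below we choose times and windows so that

$$
\text{a route is robust feasible}\iff x_s\le y_p\ \text{ for all }(s,p)\in\Pi. \tag{7}
$$

For a word $x=(x_1,\dots,x_M)$, define $R^x$ by $y_p=x_s$ for $(s,p)\in\Pi$, and $y_p=0$ for all other $p$. Two kinds of linear functions are tight:

- for $(s,p)\in\Pi$, the $x$-value at the destination of the arc in $E_s$, minus the $y$-value at the destination of the arc in $E_p$;
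- for $s<M$, the $x$-value at the destination of the arc in $E_s$, minus the $x$-value at the origin of the arc in $E_{s+1}$.

If $I$ contains exactly one of the two layers involved, the function takes the value $\pm x_s$ on $R^x_I$. Therefore

$$
I\text{ reveals }x_s\text{ if it separates }s\text{ from }s+1\le M\text{, or from some }p\text{ with }(s,p)\in\Pi. \tag{8}
$$

### C.3 Parts (a) and (b)

Let $k\ge4$ be a perfect square and put $\lambda=4(k+1)q$. All arcs have the same deviation $\hat t$ and the nominal time $K=\hat t+1$. Write $h(j)$ for the worst-case deviation of a path with $j$ arcs.

- For the cardinality-constrained set, take $\hat t=2\lambda$ and $\Gamma=k$. For the single knapsack set, take $\hat t=2\lambda$ and $\Delta=2\lambda k$. In both cases $h(j)-\lambda j-\lambda k=-\lambda|j-k|$.
- For the ellipsoid, take $\hat t=2\lambda\sqrt k$ and $\Omega=1$. Then $h(j)-\lambda j-\lambda k=-\lambda(\sqrt j-\sqrt k)^2$.

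For integers $j\ne k$ we have $(\sqrt j-\sqrt k)^2\ge1/(4k+4)$. So in all three cases $h(j)-\lambda j-\lambda k$ is zero at $j=k$ and at most $-q$ elsewhere.

Give customer $(p,x,y)$ the window $[(K+\lambda)p+x,\ (K+\lambda)p+\lambda k+y]$. With $x_0=0$ and $j=p-s$,

$$
\tau(s,p)-w^b_{r_p}=x_s-y_p+h(j)-\lambda j-\lambda k.
$$

This is negative unless $j=k$, and it is never positive for $s=0$. Hence (7) holds with $\Pi=\{(s,s+k):1\le s\le M-k\}$.

*Part (a).* Take $M=k^2$ and $q\ge k$, so that $n\le q^4$. Write the stages in $k$ rows of length $k$, and let $I$ be balanced. Call a row or column *mixed* if it meets both $I$ and its complement.

If no row lies inside $I$, the rows meeting $I$ are mixed, and there are at least $k/3$ of them. The same argument applies if no row lies inside the complement. If there is a row of each kind, all $k$ columns are mixed. By (8), each mixed row or column contains a revealed coordinate. Lemma C.1 now gives at least $q^{k/3}\ge n^{k/12}$ gates, and $k=\sqrt{m-1}$.

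*Part (b).* Take $M=2k$ and $q\ge k$, so that again $n\le q^4$. An interval $I$ separates exactly $\min\{|I|,2k-|I|\}$ pairs of $\Pi$. If $I$ is balanced, this is at least $2k/3$. By (8) and Lemma C.1, a subpath program has at least $q^{2k/3}\ge n^{(m-1)/12}$ gates. □

### C.4 Part (c)

Take $M=3N$ and $q\ge N$, so that $n\le q^4$. Vertex $g$ of $H_N$ owns stages $3g-2$, $3g-1$ and $3g$, one for each incident edge. Let $\Pi$ pair the two stages of each edge.

With $F=\lceil\log_2m\rceil$, choose distinct vectors $P_1,\dots,P_M\in\{-1,1\}^F$ such that two of them are opposite exactly when their stages are paired. Put $P_0=0$. Arcs entering stage $p\le M$ have loadings $q(P_p-P_{p-1})$, and arcs entering the final depot have zero loadings. All nominal times equal $K=2qF+1$.

The worst-case deviation from stage $s$ to stage $p\le M$ is $q\|P_p-P_s\|_1$. It equals $2qF$ for $(s,p)\in\Pi$ and is at most $2qF-q$ otherwise. Give customer $(p,x,y)$ the window $[Kp+x,\ Kp+2qF+y]$. Then (1) reduces to (7).

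By (8), distinct split vertices reveal distinct coordinates. The same is true of distinct edges between full and empty vertices. Lemmas C.1 and C.2 give at least $q^{\eta N/24}=n^{\Omega(m)}$ gates. □

### C.5 Proof of Proposition 1

Adding vertices adjacent to all others, we may assume that $k\ge4$ is a perfect square. This multiplies $k$ by at most four. Let the vertices be $0,\dots,q-1$.

Create $k^2$ stages, where stage $(i-1)k+j$ is the cell in row $i$ and column $j$. Its customers are the vertex pairs $(u,w)$ with $u=w$ if $i=j$, and with $u$ adjacent to $w$ if $i\ne j$. Join consecutive stages, requiring equal $u$ within a row. Use the times and windows of Section C.3 with $x=y=w$. The computation there shows that a route is robust feasible exactly when $w$ is nondecreasing down each column.

Charge $-w$ for entering a customer in the first row, $+w$ in the last row, and zero elsewhere. A robust feasible route has nonnegative cost, and its cost is zero exactly when every column has a constant value $w_j$. In that case the diagonal cells force row $i$ to have $u=w_i$. The other cells then say that $w_1,\dots,w_k$ form a clique. Conversely, every clique gives such a route.

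Since $m=k^2+1$ and $nW\le(kq)^{O(1)}$, the claim follows. □

## Appendix D Proof of Theorem 5.2

Let $N$ be large and even, and put $q=\lfloor N^{\varepsilon/4}\rfloor$ and $Z=q^3\le\sqrt N$.

**Graph.** There are *hubs* $h_0,\dots,h_{8N}$, of which the first and last are the depots, and a *pool* of $8N$ further customers. Thus $n=16N-1$. For $1\le i\le8N$ and each pool customer $u$, there are arcs $(h_{i-1},u)$ and $(u,h_i)$. All demands and opening times are zero. There is one vehicle, so a solution is a tour that alternates between hubs and pool customers.

The arcs leaving $h_{i-1}$ form *slot $i$*. The first $4N$ slots are the layers of Lemma C.1.

**Values.** We claim that there are maps $f_1,\dots,f_{4N}$ from the pool to $\{0,\dots,Z-1\}$ with the following property. For every vector $\zeta\in\{0,\dots,Z-1\}^{4N}$, there are distinct pool customers $u_1,\dots,u_{4N}$ with $f_i(u_i)=\zeta_i$.

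Choose all values of the maps independently and uniformly. If the property fails, Hall's theorem gives $j\le4N$ slots, with prescribed values, whose suitable customers all lie in a set of size $j-1$. There are at most $(4N\cdot Z\cdot8N)^j$ choices of slots, values and set. At least $4N$ customers lie outside the set, so each choice has probability at most $\exp(-4Nj/Z)$. The sum over $j$ is below one for large $N$, which proves the claim. Put $f_i=0$ for $i>4N$.

**Travel times.** Vertex $g$ of $H_N$ owns slots $4g-3,\dots,4g$. The first three correspond to its incident edges and have coefficients $\alpha_i=1,q,q^2$. The fourth has $\alpha_i=-1$. Put $\alpha_i=0$ for $i>4N$. Number the edges $b=1,\dots,3N/2$, and give the two slots of each edge the signs $\gamma_i=+1$ and $\gamma_i=-1$.

Let $C=q^2Z+4ZN$ and $K=20NC$. The arc $(h_{i-1},u)$ has

$$
\hat t=\begin{cases}2Zb+\gamma_if_i(u),&\text{if } i\text{ is a slot of edge }b,\\ 4ZN,&\text{if }4N<i\le7N,\\ 0,&\text{otherwise,}\end{cases}
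\qquad \bar t=K-1+\alpha_if_i(u)-\hat t.
$$

Arcs entering hubs have nominal time one and no deviation. The budget is $\Gamma=3N$.

The deviations in the slots of edge $b$ are positive, smaller than those of edge $b+1$, and smaller than $4ZN$. There are at most $3NZ+2\le n^{1+\varepsilon}$ distinct deviations, and all data are polynomial in $n$.

**Deadlines.** Hub $h_i$ closes at

- $iK$, if $i=4g$ with $1\le g\le N$;
- $iK-2Zb(b+1)$, if $i=4N+2b$ with $1\le b\le3N/2$;
- $iK+K/2$, otherwise.

Pool customers close at $8NK+K/2$.

**Feasible tours.** The $j$th hub visited after $h_0$ is reached at a nominal time of at least $j(K-C)>(j-1)K+K/2$. In a feasible tour its index must therefore be at least $j$. This holds for every $j$, so the hubs are visited in their natural order.

Consider a tour in this order, and let $\zeta_i=f_i(u)$ for its arc $(h_{i-1},u)$. Each $\zeta_i$ is a linear function of the arcs. Even with all deviations, $h_i$ is reached by $iK+4NC<iK+K/2$. Hence only the first two kinds of deadline can bind.

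Before $h_{4g}$, at most $\Gamma$ arcs have positive deviation, and the worst case delays all of them. The deadline there is equivalent to

$$
\sum_{i\le4g}\alpha_i\zeta_i\le0,\qquad g=1,\dots,N. \tag{9}
$$

Before $h_{4N+2b}$, exactly $\Gamma+2b$ arcs have positive deviation. The worst case omits the $2b$ smallest. These lie in the set $D_b$ of slots of edges $1,\dots,b$, and they sum to $2Zb(b+1)+\sum_{i\in D_b}\gamma_i\zeta_i$. The deadline is therefore equivalent to

$$
\sum_{i\le4N}\alpha_i\zeta_i-\sum_{i\in D_b}\gamma_i\zeta_i\le0,\qquad b=1,\dots,3N/2. \tag{10}
$$

**Counting.** Let the word $x$ assign a symbol $x_b\in\{0,\dots,q-1\}$ to each edge of $H_N$. Put $\zeta_i=x_b$ in both slots of edge $b$, and put

$$
\zeta_{4g}=\zeta_{4g-3}+q\,\zeta_{4g-2}+q^2\zeta_{4g-1}<Z.
$$

Choose distinct pool customers with these values, and place the remaining ones arbitrarily in the other slots. The resulting tour $R^x$ satisfies (9) and (10) with equality. It is thus feasible, and the left-hand sides of (9) and (10) are tight functions.

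Taking differences of these functions gives $\sum_{i=4g-3}^{4g}\alpha_i\zeta_i$ for each vertex $g$. For each edge, it also gives the difference between the values in the two slots of that edge.

Let $I$ be balanced, and suppose vertex $g$ is split. Of $I$ and its complement, take the one that does not contain slot $4g$. It contains a nonempty set of edge slots of $g$. Up to sign, the vertex function on $R^x_I$ equals $\sum\alpha_i\zeta_i$ over those slots. This is an expansion in base $q$, so it determines their symbols. Each split vertex therefore reveals an incident edge, and an edge is counted at most twice.

If edge $b$ joins a full vertex to an empty one, its function equals $\pm x_b$ on $R^x_I$, so $x_b$ is revealed.

By Lemma C.2, every balanced set reveals at least $\eta N/48$ coordinates. Lemma C.1 gives at least $q^{\eta N/48}=n^{\Omega(\varepsilon n)}$ gates. □
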